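# A COORDINATEWISE PROOF OF CONVERGENCE RATES FOR WEIGHTED $\ell_p$ REGULARIZATION, $1<p<2$, UNDER SOURCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Tikhonov regularization of a linear equation $Au=y$, with noise level $\delta$ and penalty $\|u\|_{p,\omega}^p$, $1<p<2$. For suitable a priori parameter choices, Ramlau and Resmerita obtained the rates $O(\delta^{1/2})$ and $O(\delta^{p/(p+1)})$ in the weighted $\ell_p$ norm when the derivative of the penalty at the solution lies in the range of $A^*$ and of $A^*A$, respectively. We derive both rates, and the error estimates behind them, by summing two elementary inequalities for real numbers. The proof gives explicit constants. It needs no Bregman distances, no results on the geometry of $\ell_p$, and no prior bound on the minimizers. The converse results are recovered as well. One residual rate printed in the original paper is false for nonzero solutions, and we correct it.

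**Key words.** ill-posed problem, Tikhonov regularization, source condition, convergence rates, sparsity

**AMS subject classifications.** 47A52, 65J20

## 1. Introduction.

This paper concerns the stable solution of

$$Au=y,\qquad A:\ell_{p,\omega}\to\ell_2, \tag{1.1}$$

where $A$ is linear and bounded, $p\in(1,2)$, and $y$ is known up to an error $\delta$. The solution $\bar u$ is approximated by Tikhonov regularization with parameter $\alpha$ and penalty $f=\|\cdot\|_{p,\omega}^p$.

The main result of Ramlau and Resmerita [11, Proposition 3.4 and Corollary 3.5] bounds the error in the norm of $\ell_{p,\omega}$. The error is $O(\delta^{1/2})$ if $f'(\bar u)\in R(A^*)$ and $\alpha\sim\delta$. It is $O(\delta^{p/(p+1)})$ if $f'(\bar u)\in R(A^*A)$ and $\alpha\sim\delta^{2/(p+1)}$.

Their proof starts from two estimates in the Bregman distance, one for each source condition [3, 12]. It converts these into norm estimates by a smoothness inequality [14] and a convexity inequality [5] for $\ell_p$, both transferred to the weighted space. The convexity inequality is local, so the rates also require knowing beforehand that the minimizers are close to $\bar u$.

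Several parts of this argument have simpler counterparts. Sprung [13] shortened the derivation of such inequalities from the moduli of convexity and smoothness of the space. The most direct treatment of both rates known to us is that of Grasmair [8], which covers the unweighted penalty with the error measured in $\ell_2$. It quotes convexity inequalities for $f$ and its conjugate, and it uses an a priori bound on the minimizers. Lorenz [10] and Grasmair, Haltmeier, and Scherzer [9] argue with scalar inequalities. They treat the first source condition and norms of $\ell_2$ type, again with an a priori bound. One can also reach the $\ell_p$ norm from a scalar inequality through Hölder's inequality, as is customary for the $p$-Laplacian [2], but this introduces the norm of the minimizer, which must be estimated separately.

We avoid the local convexity inequality and the a priori bound by a single case distinction. Coordinates with relative error at most $\varepsilon$ contribute at most $\varepsilon^pf(\bar u)$ to the $p$-th power of the error. The optimality condition controls the remaining coordinates directly in the $p$-th power. Choosing $\varepsilon$ equal to the expected rate finishes the proof, for both source conditions at once. The whole argument consists of Lemma 3.1 and Proposition 3.2.

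The ingredients have precedents. Testing the optimality condition against the error is standard; see [4, 8]. The shift by $\alpha$ times the source element goes back to [12]. The two scalar inequalities are versions of the change of shift and Young inequalities used for the $p$-Laplacian [1, 2, 6]. Our contribution is to combine them into a direct proof of the norm estimates.

One assertion of [11] cannot be recovered. Corollary 3.5 ii') there also states the residual rate $O(\delta)$ for $\alpha\sim\delta^{2/(p+1)}$. This fails whenever $\bar u\ne0$. The correct rate is $O(\delta^{2/(p+1)})$, in agreement with [11, Proposition 3.4].

Section 2 fixes the setting, and Section 3 proves the error estimates and rates. Section 4 contains the converse results and the correction just mentioned.

## 2. Notation and assumptions.

Let $\Lambda$ be a countable index set, let $p\in(1,2)$, and let $\omega_\lambda>0$ for $\lambda\in\Lambda$. We do not need the weights to be bounded away from zero. The space $\ell_{p,\omega}$ consists of the real sequences $u$ with

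$$f(u)=\|u\|_{p,\omega}^p=\sum_\lambda\omega_\lambda|u_\lambda|^p<\infty .$$

Norms without a subscript are those of $\ell_2$. Termwise differentiation gives

$$\langle f'(u),z\rangle=\sum_\lambda\omega_\lambda\,\varphi(u_\lambda)\,z_\lambda,\qquad \varphi(s)=p\,\operatorname{sgn}(s)\,|s|^{p-1}.$$

This is justified by the summable majorant $p\,\omega_\lambda(|u_\lambda|+|z_\lambda|)^p$. The function $\varphi$ is continuous and increasing.

As in [11], we suppose that (1.1) is solvable and write $\bar u$ for its solution of least penalty. Given $\alpha>0$ and data with $\|y^\delta-y\|\le\delta$, where $\delta\ge0$, let $u_\alpha^\delta$ be the minimizer of

$$\tfrac12\|Au-y^\delta\|^2+\alpha f(u).$$

About these two elements we use only that $A\bar u=y$ and that

$$\alpha f'(u_\alpha^\delta)=A^*(y^\delta-Au_\alpha^\delta), \tag{2.1}$$

where $A^*:\ell_2\to(\ell_{p,\omega})^*$ is the adjoint. The source conditions of [11] are

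$$\text{(SC)}\quad f'(\bar u)=A^*v,\ \ v\in\ell_2;\qquad\qquad \text{(SC I)}\quad f'(\bar u)=A^*A\hat v,\ \ \hat v\in\ell_{p,\omega}.$$

We write $\alpha\sim\delta^s$ if $\alpha/\delta^s$ stays between two positive constants as $\delta\to0$. Finally, set

$$K=\frac{2}{p(p-1)}>1,\qquad C=\big(f(\bar u)+K\big)^{1/p}>1 .$$

## 3. Error estimation.

We begin with the scalar inequalities.

**LEMMA 3.1.** *Let $b,t,h\in\mathbb R$, $0<\varepsilon\le1$, and $d=\varphi(b+t)-\varphi(b)$. Then*

$$|t|^p\le\varepsilon^p|b|^p+K\varepsilon^{p-2}\,d\,t, \tag{3.1}$$

$$d\,t\le 2d\,(t+h)+8|h|^p. \tag{3.2}$$

*Proof.* The case $t=0$ is trivial. Otherwise, replacing $(b,t,h)$ by $(b/t,1,h/t)$ divides every term by $|t|^p$. We may thus assume $t=1$, so that

$$d=p(p-1)\int_b^{b+1}|s|^{p-2}\,ds>0 .$$

Inequality (3.1) is clear if $\varepsilon|b|\ge1$. If not, then $|s|\le2/\varepsilon$ in the integral. Hence $d\ge p(p-1)(2/\varepsilon)^{p-2}\ge\varepsilon^{2-p}/K$, as required.

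Inequality (3.2) reads $0\le d(1+2h)+8|h|^p$, which is clear if $2|h|\le1$. The integrand decreases with $|s|$, so $d$ is largest for $b=-1/2$, where it equals $p\,2^{2-p}$. For $2|h|>1$ we therefore have $2|h|\,d\le(2|h|)^p\,p\,2^{2-p}\le8|h|^p$. ∎

The next result covers both source conditions: (SC) is the case $\hat v=0$, and (SC I) is the case $v=0$.

**PROPOSITION 3.2.** *Suppose that $f'(\bar u)=A^*(v+A\hat v)$ with $v\in\ell_2$ and $\hat v\in\ell_{p,\omega}$, and let*

$$E=\left(\frac{(\delta+\alpha\|v\|)^2}{2\alpha}+8\alpha^p\|\hat v\|_{p,\omega}^p\right)^{1/2}.$$

*Then $\|Au_\alpha^\delta-y\|\le\delta+\alpha\|v+A\hat v\|$. If $E\le1$ or $\|u_\alpha^\delta-\bar u\|_{p,\omega}\le1$, then also*

$$\|u_\alpha^\delta-\bar u\|_{p,\omega}\le CE .$$

*Proof.* Put

$$e=u_\alpha^\delta-\bar u,\qquad g=f'(u_\alpha^\delta)-f'(\bar u),\qquad h=\alpha\hat v,\qquad r=y^\delta-y-\alpha v .$$

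By (2.1) and the source condition,

$$\alpha g=A^*\big(r-A(e+h)\big). \tag{3.3}$$

Apply (3.3) to $e$. Since $\varphi$ is increasing,

$$0\le\alpha\langle g,e\rangle=\langle r-Ah,Ae\rangle-\|Ae\|^2 .$$

Thus $\|Ae\|\le\|r-Ah\|\le\delta+\alpha\|v+A\hat v\|$, which is the first claim.

Applying (3.3) to $e+h$ instead gives

$$\alpha\langle g,e+h\rangle=\tfrac14\|r\|^2-\big\|A(e+h)-\tfrac12r\big\|^2\le\tfrac14(\delta+\alpha\|v\|)^2. \tag{3.4}$$

Now use Lemma 3.1 for each triple $(\bar u_\lambda,e_\lambda,h_\lambda)$, multiply by $\omega_\lambda$, and sum. From (3.2) and (3.4) we get

$$\langle g,e\rangle\le2\langle g,e+h\rangle+8f(h)\le E^2, \tag{3.5}$$

and then from (3.1)

$$\|e\|_{p,\omega}^p\le\varepsilon^pf(\bar u)+K\varepsilon^{p-2}E^2,\qquad 0<\varepsilon\le1 .$$

If $0<E\le1$, the choice $\varepsilon=E$ gives $\|e\|_{p,\omega}^p\le C^pE^p$. If $E=0$, let $\varepsilon\to0$. If $E>1$, the hypothesis gives $\|e\|_{p,\omega}\le1<CE$. ∎

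Specializing yields Proposition 3.4 and Corollary 3.5 of [11], with the last residual rate corrected.

**COROLLARY 3.3.** *In the following estimates, the residual bounds hold for all $\alpha$ and $\delta$, and the error bounds hold whenever either of their two sides is at most $1$.*

*i) Under (SC),*

$$\|u_\alpha^\delta-\bar u\|_{p,\omega}\le C\left(\frac{\sqrt\alpha\,\|v\|}{\sqrt2}+\frac{\delta}{\sqrt{2\alpha}}\right),\qquad \|Au_\alpha^\delta-y\|\le\alpha\|v\|+\delta .$$

*For $\alpha\sim\delta$ and $\delta\to0$, the error is $O(\delta^{1/2})$ and the residual is $O(\delta)$.*

*ii) Under (SC I),*

$$\|u_\alpha^\delta-\bar u\|_{p,\omega}\le C\left(\sqrt8\,\|\hat v\|_{p,\omega}^{p/2}\,\alpha^{p/2}+\frac{\delta}{\sqrt{2\alpha}}\right),\qquad \|Au_\alpha^\delta-y\|\le\alpha\|A\hat v\|+\delta .$$

*For $\alpha\sim\delta^{2/(p+1)}$ and $\delta\to0$, the error is $O(\delta^{p/(p+1)})$ and the residual is $O(\delta^{2/(p+1)})$.*

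*Proof.* Take $\hat v=0$ or $v=0$ in Proposition 3.2. In each case $E$ is at most the expression in parentheses. For the stated parameter choices this expression is $O(\delta^{1/2})$ or $O(\delta^{p/(p+1)})$, respectively. In particular, $E\le1$ for small $\delta$. ∎

This completes the proof of the main result. The next two remarks are not needed for it.

**REMARK 3.4.** In [11] the estimates are expressed through unspecified constants satisfying

$$c_p\|z-\bar u\|_{p,\omega}^2\le D(z)\le\tilde c_p\|z-\bar u\|_{p,\omega}^p,\qquad D(z)=f(z)-f(\bar u)-\langle f'(\bar u),z-\bar u\rangle,$$

where the lower bound is required for $z$ near $\bar u$. Any such constants can be used here too. Indeed, $D$ is convex with derivative $g$ at $u_\alpha^\delta$, so $D(u_\alpha^\delta)\le D(\bar u-h)+\langle g,e+h\rangle$. For small $\|e\|_{p,\omega}$, inequality (3.4) then gives

$$c_p\|e\|_{p,\omega}^2\le\tilde c_p\,\alpha^p\|\hat v\|_{p,\omega}^p+\frac{(\delta+\alpha\|v\|)^2}{4\alpha}.$$

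For $\hat v=0$ and for $v=0$, this is at least as strong as the bound obtained in the proof of [11, Proposition 3.4].

**REMARK 3.5.** Suppose that $\bar u$ has finite support $I$ and that $A$ is injective on the sequences supported in $I$. Under (SC), the rate $O(\delta^{1/p})$ in $\ell_2$ is known from [9], and [11] asks whether (SC I) improves it. It does, by (3.5) and the splitting used in [9].

Assume (SC I) and $\alpha\sim\delta^{2/(p+1)}$. Write $e=e'+e''$, with $e'$ supported in $I$ and $e''$ outside $I$. All terms of the series $\langle g,e\rangle$ are nonnegative, and those with $\lambda\notin I$ equal $p\,\omega_\lambda|e_\lambda|^p$. Hence $\|e''\|_{p,\omega}^p\le E^2=O(\alpha^p)$. Since $I$ is finite, injectivity gives a constant $c$ with

$$\|e'\|_{p,\omega}\le c\|Ae'\|\le c\big(\|Ae\|+\|A\|\,\|e''\|_{p,\omega}\big)=O(\alpha).$$

Thus $\|u_\alpha^\delta-\bar u\|_{p,\omega}=O(\delta^{2/(p+1)})$, and $2/(p+1)>1/p$.

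## 4. Converse results.

The following statement contains Propositions 4.1 and 4.2 of [11], which are the cases $\delta_n=0$ and $\alpha_n\sim\delta_n$. The argument is the one given there, based on [7]. Read coordinatewise, it needs only the continuity of $\varphi$ in place of the weak sequential continuity of the duality mapping.

**PROPOSITION 4.1.** *Let $\alpha_n\to0$, and suppose that $u^n=u_{\alpha_n}^{\delta_n}$ converges weakly to $\bar u$ in $\ell_{p,\omega}$.*

*i) If $\delta_n+\|Au^n-y\|=O(\alpha_n)$, then (SC) holds.*

*ii) If $\delta_n+\|Au^n-y\|=o(\alpha_n)$, then $\bar u=0$.*

*Proof.* The elements $v_n=(y^{\delta_n}-Au^n)/\alpha_n$ are bounded in $\ell_2$, so a subsequence converges weakly to some $v$. Applying (2.1) to the unit sequence $\mathbf 1_\lambda$ gives

$$\omega_\lambda\varphi(u^n_\lambda)=\langle v_n,A\mathbf 1_\lambda\rangle .$$

Since $u^n_\lambda\to\bar u_\lambda$, we obtain $\omega_\lambda\varphi(\bar u_\lambda)=\langle v,A\mathbf 1_\lambda\rangle$ for every $\lambda$. The unit sequences span a dense subspace, so $f'(\bar u)=A^*v$. In case ii) we have $v=0$, and hence $\bar u=0$. ∎

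**REMARK 4.2.** Assume (SC I) and $\alpha\sim\delta^{2/(p+1)}$. Then $\delta=o(\alpha)$, and $u_\alpha^\delta\to\bar u$ by Corollary 3.3. If $\bar u\neq0$, Proposition 4.1 ii) shows that the residual is not $o(\alpha)$ along any sequence $\delta_n\to0$. It is therefore of exact order $\delta^{2/(p+1)}$, and the rate $O(\delta)$ printed in [11, Corollary 3.5 ii')] fails.

Nonzero solutions satisfying (SC I) exist. For example, take unit weights, the inclusion $A:\ell_p\to\ell_2$, $\bar u=\mathbf 1_\lambda$, and $\hat v=p\,\mathbf 1_\lambda$.

## REFERENCES

[1] A. KH. BALCI, L. DIENING, R. GIOVA, AND A. PASSARELLI DI NAPOLI, *Elliptic equations with degenerate weights*, arXiv:2003.10380.

[2] J. W. BARRETT AND W. B. LIU, *Finite element approximation of the p-Laplacian*, Math. Comp., 61 (1993), pp. 523–537.

[3] M. BURGER AND S. OSHER, *Convergence rates of convex variational regularization*, Inverse Problems, 20 (2004), pp. 1411–1421.

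[4] M. BURGER, E. RESMERITA, AND L. HE, *Error estimation for Bregman iterations and inverse scale space methods in image restoration*, Computing, 81 (2007), pp. 109–135.

[5] D. BUTNARIU AND A. N. IUSEM, *Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization*, Kluwer, Dordrecht, 2000.

[6] L. DIENING AND C. KREUZER, *Linear convergence of an adaptive finite element method for the p-Laplacian equation*, SIAM J. Numer. Anal., 46 (2008), pp. 614–638.

[7] P. P. B. EGGERMONT, *Maximum entropy regularization for Fredholm integral equations of the first kind*, SIAM J. Math. Anal., 24 (1993), pp. 1557–1576.

[8] M. GRASMAIR, *Source conditions for non-quadratic Tikhonov regularisation*, arXiv:2002.09336.

[9] M. GRASMAIR, M. HALTMEIER, AND O. SCHERZER, *Sparse regularization with $\ell^q$ penalty term*, Inverse Problems, 24 (2008), 055020.

[10] D. A. LORENZ, *Convergence rates and source conditions for Tikhonov regularization with sparsity constraints*, J. Inverse Ill-Posed Probl., 16 (2008), pp. 463–478.

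[11] R. RAMLAU AND E. RESMERITA, *Convergence rates for regularization with sparsity constraints*, Electron. Trans. Numer. Anal., 37 (2010), pp. 87–104.

[12] E. RESMERITA, *Regularization of ill-posed problems in Banach spaces: convergence rates*, Inverse Problems, 21 (2005), pp. 1303–1314.

[13] B. SPRUNG, *Upper and lower bounds for the Bregman divergence*, J. Inequal. Appl., 2019 (2019), article 4.

[14] H.-K. XU, *Inequalities in Banach spaces with applications*, Nonlinear Anal., 16 (1991), pp. 1127–1138.
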